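\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\newcommand{\HC}{\mathcal{H}}
\newcommand{\XC}{\mathcal{X}}
\newcommand{\AC}{\mathcal{A}}
\newcommand{\PEC}{\mathcal{PE}}
\newcommand{\NP}{\textnormal{\textsc{np}}}
\newcommand{\coNP}{\textnormal{\textsc{co-np}}}
\newcommand{\PEI}{\textnormal{\textsc{pref-ext-inf}}}
\newcommand{\SEI}{\textnormal{\textsc{stab-ext-inf}}}
\newcommand{\tuple}[1]{\langle #1\rangle}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{On a Short Proof of Dunne's Theorems\\ for Encodings of Preferred Extensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The preferred extensions of an argument system are its maximal sets of arguments that can be
defended together. Recognising them is hard, and Dunne (2002) gave two theorems limiting the help
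that precomputation can provide. First, unless $\NP=\coNP$, preferred extensions have no encoding
of polynomial length that supports polynomial-time membership tests and can itself be verified in
non-deterministic polynomial time. Second, recognising a preferred extension is \coNP-complete
even when a correct list of the credulously accepted arguments is supplied. We derive both
theorems from one short reduction, assuming only the \NP-completeness of satisfiability. The
reduction uses the literals and clauses of a formula and two further arguments, and it has no
self-attacks. The simplification comes from letting each clause attack the other clauses and the
literals that it does not contain.
\end{abstract}

\noindent{\bf Keywords:} Abstract Argumentation, Preferred Semantics, Precomputation, Reductions

\section{Introduction}
In the model of Dung~\cite{dung}, a dispute is a directed graph recording which arguments attack
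which, and a tenable position is a set of arguments that answers every attack made on it. We use
the finite version without self-attacks adopted by Dunne~\cite{dunne}.

\begin{definition}
An \emph{argument system} $\HC=\tuple{\XC,\AC}$ is a finite directed graph without loops. Its
vertices are called \emph{arguments}, and $x$ \emph{attacks} $y$ when $\tuple{x,y}\in\AC$. A set
attacks $y$ when one of its members does. A set $S\subseteq\XC$ is
\begin{enumerate}
\item[a)] \emph{conflict-free} if it attacks none of its own members;
\item[b)] \emph{admissible} if it is conflict-free and attacks every attacker of its members;
\item[c)] a \emph{preferred extension} if it is admissible and has no admissible proper superset;
\item[d)] a \emph{stable extension} if the arguments it attacks are exactly those outside $S$.
\end{enumerate}
We write $\PEC(\HC)$ for the set of preferred extensions, and call an argument
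\emph{credulously accepted} if it lies in one of them.
\end{definition}

Stable extensions are admissible. Since $\XC$ is finite, an argument is credulously accepted
exactly when it lies in some admissible set. The following two problems come from~\cite{dunne}.

\medskip\noindent
\PEI\\
{\bf Instance}: A system $\HC$, a set $S$ of its arguments, and the Boolean vector $\alpha$ that
marks exactly the credulously accepted arguments of $\HC$.\\
{\bf Question}: Is $S$ a preferred extension of $\HC$?

\medskip\noindent
\SEI\\
{\bf Instance}: As for \PEI.\\
{\bf Question}: Does some stable extension of $\HC$ contain $S$?

\medskip\noindent
As in~\cite{dunne}, the vector $\alpha$ is guaranteed to be correct. An algorithm need not check
it, but a reduction must produce it.

Dimopoulos and Torres~\cite{dt} showed that, without $\alpha$, recognising a preferred extension
is \coNP-complete. Dunne~\cite{dunne} asked whether work done in advance could remove this
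difficulty, and gave two negative answers. His Theorem~1, deduced from the result of~\cite{dt},
excludes `usefully concise' encodings of $\PEC(\HC)$ unless $\NP=\coNP$. His Theorem~2 states that
\PEI\ is \coNP-complete. For this he gives a separate reduction which, as we explain at the end
of Section~3, does not work as printed. The theorem is nevertheless true: Baumann, Dvo\v{r}\'ak,
Linsbichler, Strass and Woltran~\cite[Theorem~2]{compact} proved hardness even for systems in which
every argument is credulously accepted. Theirs is the simplest earlier proof known to us. It
starts from the literals and clauses of a formula, an argument for the formula itself, and a
directed triangle, and quotes~\cite{dt} for the correctness of that system. It then adds four
more arguments to control credulous acceptance.

This article obtains both of Dunne's theorems from a single lemma, proved directly from
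Definition~1. The formula argument and the triangle disappear, and two auxiliary arguments take
the place of eight. A third recovers the stronger statement of~\cite{compact} for preferred
extensions.

Several ingredients are borrowed. The attacks made by literals are those of the standard
reduction~\cite{dt}. Our two auxiliary arguments play the parts of $t_4$ and $t_1$
in~\cite{compact}. The step from hardness to encodings, by guessing the encoding and verifying it,
is Dunne's. The idea of letting a constraint directly attack the arguments that are subject to it
appears in~\cite{dw,ddlw}, where the constraints attack themselves. What we add is rule~2 of
Section~3. Without self-attacks, it both enforces the clauses and keeps them out of every
admissible set.

Section~2 recalls the notion of encoding scheme, Section~3 contains the proofs, and Section~4
discusses their scope.

\section{Definitions}
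For the purposes of encoding, the arguments of a system are numbered $1,\ldots,n$. The next
definition collects Definitions~2--4 of~\cite{dunne}.

\begin{definition}\label{def:scheme}
A \emph{usefully concise $\PEC$ encoding scheme} consists of a map $\eta$ from argument systems to
binary words, a deterministic machine $P$ and a non-deterministic machine $Q$. For some constant
$k$ and every system $\HC$ with $n$ arguments, it must be
\begin{enumerate}
\item[a)] \emph{terse}: $|\eta(\HC)|\le n^k$;
\item[b)] \emph{extension tractable}: on input $\tuple{\eta(\HC),S}$, the machine $P$ decides
whether $S\in\PEC(\HC)$ within $(n+|\eta(\HC)|)^k$ steps;
\item[c)] \emph{effective}: $Q$ accepts $\tuple{w,\HC}$ exactly when $w=\eta(\HC)$, and it then has
an accepting run of at most $(n+|w|)^k$ steps.
\end{enumerate}
\end{definition}

We regard a formula $\Phi$ in conjunctive normal form (CNF) as a non-empty set of clauses, each of
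which is a non-empty set of literals. The complement of a literal $y$ is $\bar y$. A set of
literals is \emph{consistent} if it contains no pair $y,\bar y$. Thus $\Phi$ is satisfiable exactly
when some consistent set of literals meets every clause. The only outside result we use is that
deciding satisfiability of such formulae is \NP-complete~\cite{cook}.

\section{Properties of a Direct Reduction from Satisfiability}
Given a CNF formula $\Phi$, the system $\HC_\Phi$ has as its arguments both literals of every
variable of $\Phi$, the clauses of $\Phi$, and two new arguments $s$ and $t$. Its attacks are the
following.
\begin{enumerate}
\item A literal attacks its complement and the clauses that contain it.
\item A clause attacks the other clauses and the literals that it does not contain.
\item The arguments $s$ and $t$ attack each other, and $t$ attacks every clause.
\end{enumerate}
No argument attacks itself, and $\HC_\Phi$ can be built in polynomial time.

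\begin{lemma}\label{lem:main}
For every CNF formula $\Phi$ the following hold in $\HC_\Phi$.
\begin{enumerate}
\item[a)] An argument is credulously accepted if and only if it is not a clause.
\item[b)] If $\Phi$ is satisfiable, then some stable extension properly contains $\{s\}$.
\item[c)] If some admissible set properly contains $\{s\}$, then $\Phi$ is satisfiable.
\end{enumerate}
Moreover, $\{s\}\in\PEC(\HC_\Phi)$ if and only if $\Phi$ is unsatisfiable.
\end{lemma}

\begin{proof}
(a) The set $\{s\}$ is admissible, since it attacks its only attacker $t$. For any literal $y$, the
conflict-free set $\{t,y\}$ is admissible too: it attacks $s$, $\bar y$ and all the clauses, and
it has no other attackers.

Now let $T$ be a conflict-free set containing a clause $C$. Every literal and every other clause
attacks $C$ or is attacked by $C$, so $T\subseteq\{C,s,t\}$. A literal of $C$ attacks $C$ and is
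attacked by none of $C,s,t$. Hence $T$ is not admissible.

(b) Let $M$ be the set of literals true under a satisfying assignment. The arguments attacked by
$M\cup\{s\}$ are exactly the false literals, the clauses and $t$, so this set is stable.

(c) Such a set omits $t$, which $s$ attacks, and by (a) it omits every clause. It is therefore
$M\cup\{s\}$ for a non-empty set $M$ of literals, which is consistent by rule~1. A clause disjoint
from $M$ would attack the members of $M$ without being attacked by $M\cup\{s\}$. So $M$ meets every
clause.

The last assertion follows from (b) and (c), because $\{s\}$ is admissible.
\end{proof}

Both theorems now follow at once.

\begin{theorem}[{\cite[Theorem~1]{dunne}}]\label{thm:enc}
The existence of a usefully concise $\PEC$ encoding scheme implies $\NP=\coNP$.
\end{theorem}

\begin{proof}
Take $\eta,P,Q,k$ as in Definition~\ref{def:scheme}, and let $\HC_\Phi$ have $n$ arguments. The only
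word that $Q$ accepts together with $\HC_\Phi$ is $\eta(\HC_\Phi)$. So, by Lemma~\ref{lem:main},
$\Phi$ is unsatisfiable if and only if there is a word $w$ with $|w|\le n^k$ such that $Q$ accepts
$\tuple{w,\HC_\Phi}$ and $P$ accepts $\tuple{w,\{s\}}$, each within $(n+|w|)^k$ steps. This places
unsatisfiability in \NP, whence $\NP=\coNP$.
\end{proof}

\begin{theorem}[{\cite[Theorem~2]{dunne}}]\label{thm:inf}
The problem \PEI\ is complete for \coNP, even when $|S|=1$.
\end{theorem}

\begin{proof}
A set fails to be preferred when it is inadmissible or has an admissible proper superset.
Admissibility can be tested in polynomial time, so the problem is in \coNP. For hardness, map
$\Phi$ to $\tuple{\HC_\Phi,\{s\},\alpha}$, where $\alpha$ marks all arguments other than the
clauses. By Lemma~\ref{lem:main}, $\alpha$ is correct, and the answer is `yes' exactly when $\Phi$
is unsatisfiable.
\end{proof}

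The same instances give Dunne's result on stable extensions.

\begin{corollary}[{\cite[Corollary~1]{dunne}}]
The problem \SEI\ is complete for \NP, even when $|S|=1$.
\end{corollary}

\begin{proof}
A stable extension containing $S$ can be guessed and checked in polynomial time. In $\HC_\Phi$ the
set $\{s\}$ is not stable, as it attacks no literal. By Lemma~\ref{lem:main}(b) and (c), it
therefore lies in a stable extension exactly when $\Phi$ is satisfiable.
\end{proof}

One more argument gives the part of \cite[Theorem~2]{compact} that concerns preferred extensions.

\begin{corollary}
Theorem~\ref{thm:inf} remains true for systems in which every argument is credulously accepted.
\end{corollary}

\begin{proof}
Add to $\HC_\Phi$ an argument $u$ that attacks $s$, $t$ and every literal, and is attacked by $s$ and
$t$. The sets $\{s\}$ and $\{t,y\}$ remain admissible, and $\{u,C\}$ is stable for each clause $C$.
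So every argument is credulously accepted. Since $s$ attacks $u$, the admissible sets containing
$s$ are unchanged. Hence $\{s\}$ is still preferred exactly when $\Phi$ is unsatisfiable.
\end{proof}

We close the section with the defect mentioned in the Introduction; nothing above depends on it.
In the notation of the proof of \cite[Theorem~2]{dunne}, consider
\[
T=\{x_{n+1},\bar x_{n+2},\chi\}\cup\{C_j^{(1)} : 1\le j\le m\}.
\]
The first two members attack $\bar x_{n+1}$, $x_{n+2}$ and all the $C_j^{(2)}$. The argument $\chi$
attacks $x_i$ and $\bar x_i$ for $i\le n$, and each $C_j^{(1)}$ attacks $\Psi$. These are all the
attacks made by $T$, so $T$ is stable for every input formula. The set $\{x_{n+1},\bar x_{n+2}\}$
tested in that reduction is therefore never preferred. The trouble is that clauses can be defended
as a group, which rule~2 prevents in $\HC_\Phi$.

\section{Conclusions}
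Dunne's two theorems both rest on turning a formula into a system where enlarging a given
admissible set amounts to satisfying the formula. Rule~2 does this directly. No clause can be
accepted, and in the presence of $s$ no literal can be accepted unless every clause is met. The
argument $t$ answers all the clauses at once, so that the credulously accepted arguments are known
without solving the formula.

The price is a denser graph. A formula with $m$ clauses gives $m(m-1)$ attacks among the clauses
alone, whereas the reduction of~\cite{compact} has linear size. This has no effect on the results
above, but it makes $\HC_\Phi$ unsuitable for questions about sparse systems. Also, the proof of
Theorem~\ref{thm:enc} needs the verifier $Q$, as Dunne's does. It therefore does not address
encodings that are only terse and extension tractable, such as those asked for in
\cite[Problem~1]{dunne}.

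\end{document}
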